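# Nonlinear Extensions of Rational Ensemble Logic with Rational Evidence of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

**Objective:** On an annotated record, every closed formula of Rational Ensemble Logic (QEL) holds on a finite union of intervals with rational endpoints. Multiplication destroys this closure property. We ask whether some nonlinear timing relation preserves it while keeping endpoints and witnesses short.

**Materials and methods:** An extension of QEL by numerical relations has the closure property exactly when those relations form an o-minimal expansion of $(\mathbb Q,<,+)$. Wilkie showed that proper expansions exist. We control their arithmetic through spline interpolation and lattice rounding, and we obtain a converse by counting rational points.

**Results:** We construct a smooth change of time scale on $[0,1]$, arbitrarily close to the identity, that carries all $\mathbb Q$-semialgebraic relations on $[0,1]$ into one o-minimal expansion of $(\mathbb Q,<,+)$. Every function definable in this expansion is computable and increases bit length at most polynomially. The resulting logic is strictly more expressive than QEL, and each fixed formula has exact rational endpoints and witnesses of polynomial length. Conversely, an o-minimal expansion of $(\mathbb Q,<,+)$ whose definable functions increase bit length at most linearly defines only semilinear sets.

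**Conclusions:** Among extensions by numerical relations, QEL is maximal for evidence of linear size but not for evidence of polynomial size. The polynomial bound concerns the length of the numbers, not the time needed to evaluate the new relations.

## 1. Introduction

Electrophysiological recordings are annotated with intervals, and some of the criteria applied to those intervals are nonlinear. The QT interval of an electrocardiogram, for example, is judged against the square root of the cycle length (Bazett, 1920).

Zhang et al. (2026) introduced Rational Ensemble Logic (QEL) for specifying temporal phenotypes over such annotations. A record is a Labeled Interval Ensemble (LINE), which assigns finitely many rational intervals to each label. Their evaluation methods rest on a closure property: the time points at which a formula holds again form an interval ensemble. A result can therefore be represented exactly, stored as a new label, and justified by rational witnesses. They also note that products of variables would make model checking undecidable, by a theorem of Robinson (1949).

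This raises the question whether exact rational evidence requires linear timing relations. Rationality alone is a weak requirement, since a witness may have an unmanageable number of digits. We therefore measure the bit length of the evidence against that of the timestamps. Linear growth forces the logic to be QEL. Polynomial growth is compatible with all of semialgebraic geometry on a bounded range, after an arbitrarily small change of time scale.

### 1.1. Contributions

**C1 (Closure).** A description of the LINE-closed extensions of QEL, and of the size of their evidence, in terms of o-minimal expansions of $(\mathbb Q,<,+)$ (Proposition 1).

**C2 (Polynomial size).** A non-semilinear o-minimal expansion of $(\mathbb Q,<,+)$ in which every definable function is computable and increases bit length at most polynomially (Theorem 1). This is the main result.

**C3 (Linear size).** A proof that linear growth of bit length forces semilinearity (Theorem 2), and the resulting characterization of QEL (Corollary 1).

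### 1.2. Organization

Section 2 gives an example and reviews earlier work. Section 3 defines the extensions and states the results. Section 4 constructs the time scale. Section 5 returns to the example and describes the scope of the results, and Section 6 concludes. The Appendix states the background results and proves Theorems 1 and 2.

## 2. Background

### 2.1. A Nonlinear Criterion by Example

Suppose that repolarization is considered overdue $0.46\sqrt d$ seconds after the onset of a beat with cycle length $d$ seconds. For onset $0$ and $d=0.8$, the overdue period starts at the irrational time $0.46\sqrt{0.8}$. All annotations are rational, but the derived phenotype cannot be stored as a LINE.

Replacing the square root by a function with rational values is not enough. Quantifiers also define its inverse, its compositions with addition, and the solutions of systems of equations built from these. All of them must be rational at once.

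### 2.2. Constraint Queries and O-minimal Structures

*Closed-form evaluation.* Constraint databases require answers to have the same form as the data (Kanellakis et al., 1995). An ordered structure is *o-minimal* if every definable subset of its domain is a finite union of points and intervals whose finite endpoints lie in the domain. Benedikt and Libkin (2000) showed that, over such structures, quantification can be reduced to the stored values. Proposition 1 uses their argument.

*Expansions of the rationals.* Laskowski and Steinhorn (1995) found restrictions on o-minimal expansions of $(\mathbb Q,<,+)$, and Wilkie (2005) constructed a proper one. His is the closest earlier result. The existence of such an expansion, and the idea of fusing the group with a second o-minimal structure, are due to him. We know of no earlier proper expansion with a polynomial bound on bit length.

*Rational values.* Prescribing values on a countable dense set by successive small perturbations is classical (Franklin, 1925). The classical constructions use analytic functions, which are too rigid for our purpose. A compact arc of a transcendental analytic graph has only $O((\log T)^2)$ rational points of height at most $T$, for a sequence of $T$ tending to infinity (Surroca, 2006). Polynomial growth of bit length requires more points than this for all large $T$. We therefore build a smooth function and obtain o-minimality from a criterion of Le Gal (2010).

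### 2.3. Earlier Work on Ensemble Logic

The temporal terms of Zhang (2024), Droste and Zhang (2026), and Zhang et al. (2026) are additive. Table 1 compares QEL with the extensions considered here.

**Table 1.** Extensions of QEL, for a fixed formula and timestamps of $S$ bits.

| Numerical relations | LINE-closed | Length of computed endpoints | Beyond QEL |
|---|---|---|---|
| Linear | Yes | $O(S)$ | No |
| Multiplication | No | — | Yes |
| Wilkie (2005) | Yes | No bound known to us | Yes |
| Theorem 1 | Yes | $S^{O(1)}$ | Yes |

## 3. Ensemble Logic with Numerical Relations

### 3.1. Syntax and Semantics

QEL formulas are built from labels by Boolean connectives, quantifiers over rational variables, and three operators. At time $q$, the formula $\varphi_u$ says that $\varphi$ holds at $q+u$. The formulas $\Diamond_s\varphi$ and $\Box_s\varphi$ say that it holds somewhere, respectively everywhere, in $[q,q+s)$. Here $u$ is a point-term, that is, a sum of variables and rational constants, and $s$ is a positive radius term. The *support* of a closed formula in a LINE is the set of times at which it holds.

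**Definition 1.** Let $\mathcal R$ be a family of relations on $\mathbb Q$. The logic $\mathrm{QEL}[\mathcal R]$ adds the atoms $u=v$, $u<v$, and $R(u_1,\dots,u_p)$ for $R\in\mathcal R$. Their truth depends only on the values of the point-terms. We write $\mathbb Q_{\mathcal R}=(\mathbb Q,<,+,\mathcal R)$ and allow rational parameters in definitions over this structure.

The *size* of a tuple of rationals is the least integer $S\ge2$ such that all its numerators and denominators have absolute value at most $2^S$. A set is *semilinear* if it is a Boolean combination of linear inequalities with rational coefficients. It is *$\mathbb Q$-semialgebraic* if it is such a combination of polynomial inequalities.

### 3.2. Closure and Evidence Sets

**Definition 2.** $\mathrm{QEL}[\mathcal R]$ is *LINE-closed* if every support is a finite union of intervals with rational or infinite endpoints. It has *linear precision* if, in addition, each closed formula has a constant $C$ such that records with endpoints of size at most $S$ give supports with endpoints of size at most $CS$. *Polynomial precision* is defined in the same way, with $S^C$ in place of $CS$.

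An *evidence set* for $\varphi[\mathbf x]$, in a given record at a reference point $q$, is a finite set of assignments to which both $\exists\mathbf x\,\varphi$ and $\forall\mathbf x\,\varphi$ can be restricted without changing their truth values.

**Proposition 1 (Closure and precision).**

1. $\mathrm{QEL}[\mathcal R]$ is LINE-closed iff $\mathbb Q_{\mathcal R}$ is o-minimal.
2. In that case, the support of a fixed closed formula, or an evidence set for a fixed open one, is obtained from a record with $N$ endpoints by $(N+2)^{O(1)}$ evaluations of finitely many fixed definable functions. Their arguments are endpoints and the reference point.
3. A LINE-closed extension has linear (polynomial) precision iff each definable function $\mathbb Q^p\to\mathbb Q$ increases size at most linearly (polynomially).

*Proof.* Suppose that $\mathbb Q_{\mathcal R}$ is o-minimal. Translate the formula into first-order logic, with a variable for the time point. We claim that each subformula is equivalent to a Boolean combination, of polynomial length, of conditions $\rho(\mathbf x,\mathbf e)$. Here $\mathbf e$ is a tuple of endpoints, and $\rho$ comes from a finite list of definable relations that is independent of the record.

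Only a quantifier on a variable $z$ needs attention. By uniform finiteness, the boundary points of $\{z:\rho(\mathbf x,z,\mathbf e)\}$ are among the values of finitely many definable functions $b(\mathbf x,\mathbf e)$. Form the test terms $0$, $b$, $b\pm1$, and $(b+b')/2$ over all conditions that occur. They meet every boundary point and every interval between or beyond these points. Substituting them for $z$ eliminates the quantifier and gives conditions of the same kind.

The test terms for the time variable determine the support. For an evidence set, take the test terms for $x_1$ in $\exists x_2\cdots\exists x_k\,\varphi$, extend each by the test terms for $x_2$, and continue. Add the tuples obtained from $\neg\varphi$, and retain those in the declared domains. This proves (2) and the "if" parts of (1) and (3).

Conversely, let a label $Z$ hold only at $0$. For any formula $\theta(y)$ of $\mathbb Q_{\mathcal R}$, the support of
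$$\exists y\,\exists w\,(Z_w\wedge y+w=0\wedge\theta(y))$$
is the set defined by $\theta$. This gives (1). If labels $X^i$ hold only at $a_i$, replace $\theta(y)$ by $\exists\mathbf x\,(\bigwedge_i X^i_{w+x_i}\wedge y=f(\mathbf x))$. The support is then $\{f(\mathbf a)\}$, which gives (3). ∎

### 3.3. Precision and Expressive Power

Let $I=[0,1]$, and let an increasing bijection $h$ of $I$ act on tuples coordinatewise. Put
$$\mathcal R_h=\{h(X)\cap\mathbb Q^p : p\ge1,\ X\subseteq I^p\text{ is }\mathbb Q\text{-semialgebraic}\}.$$
For $g:I^p\to I$, write $g^h=h\circ g\circ h^{-1}$.

**Theorem 1 (Nonlinearity with polynomial precision).** For every $\eta>0$ there is an increasing $C^\infty$ diffeomorphism $h$ of $I$, with $|h(u)-u|\le\eta$ on $I$, such that:

1. $\mathbb Q_{\mathcal R_h}$ is o-minimal.
2. Every definable $f:\mathbb Q^p\to\mathbb Q$ is computable and satisfies $\operatorname{size}f(\mathbf x)\le(\operatorname{size}\mathbf x)^{C}$ for a constant $C$ depending on $f$.
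3. For every $\mathbb Q$-semialgebraic $g:I^p\to I$, the function $g^h$ maps rational points to rationals. The transported product $x\otimes y=h(h^{-1}(x)\,h^{-1}(y))$ on $\mathbb Q\cap I$ is not semilinear.

*Proof.* See Appendix A.2, which uses the construction in Section 4. ∎

**Theorem 2 (Linear precision forces linearity).** Let $\mathbb Q_{\mathcal R}$ be o-minimal. Suppose that every definable $f:\mathbb Q\to\mathbb Q$ satisfies $\operatorname{size}f(x)\le C\operatorname{size}x$ for a constant $C$ depending on $f$. Then every definable set is semilinear.

*Proof.* See Appendix A.3. ∎

**Corollary 1.**

1. $\mathrm{QEL}[\mathcal R_h]$ is LINE-closed, has polynomial precision, and is strictly more expressive than QEL. Each fixed formula has computable evidence sets with polynomially many assignments, each of polynomial size.
2. $\mathrm{QEL}[\mathcal R]$ has linear precision iff every relation in $\mathcal R$ is semilinear. In that case each closed formula is equivalent, over LINEs, to a QEL formula.

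*Proof.* Only the statements on expressiveness do not follow directly from Proposition 1 and the two theorems.

For (1), consider records with four distinctly labeled points $0,x,y,z$. The triples accepted by a fixed QEL formula form a semilinear set, by quantifier elimination for $(\mathbb Q,<,+)$. Hence QEL cannot express $z=x\otimes y$.

For (2), semilinear atoms are Boolean combinations of comparisons of point-terms. If a label $p$ is neither empty nor full, then $u=v$ is equivalent to $\forall z\,(p_{z+u}\leftrightarrow p_{z+v})$, a device from Zhang et al. (2026). Also, $u<v$ means that $u+d=v$ for some duration $d$. If every label of the formula is empty or full, its truth depends only on which labels are full. QEL can distinguish these finitely many cases. ∎

## 4. Construction of the Time Scale

We obtain $h$ as a limit of splines. Each stage solves one system of equations for all rational inputs up to a given size. It then rounds the values of the spline at the solutions, while preserving their linear relations and the derivatives there. A stage handles exponentially many solutions with polynomially many bits. Lemma 1 keeps the solutions apart, and Lemma 2 rounds them consistently.

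### 4.1. Generic Parameters

We use a sequence $t=(t_1,t_2,\dots)$ of real *parameters* in $[0,1]$. An *$(r,B)$-formula* is an existential formula of ordered rings with at most $r$ symbols. A variable, an integer of absolute value at most $2^B$, and a parameter $t_i$ with $i\le2^B$ each count as one symbol. A real number or tuple is *$(r,B)$-simple* if it is the unique solution of such a formula.

**Lemma 1 (Separation).** There are a computable, algebraically independent sequence $t$ and a constant $C_0\ge3$ with the following property. Let $r\ge2$ and $B\ge2^{r^{C_0}}$, and let $A\subseteq\mathbb R$ be defined by an $(r,B)$-formula. Then the points of $\partial A\cup\{0\}$ have absolute value at most $2^{B^2}$ and are at least $2^{-B^2}$ apart.

*Proof.* Treat the parameters as free variables. Elimination of one quantifier block gives an equivalent formula in at most $D$ nonzero integer polynomials, of degree at most $D$ and coefficient length at most $DB$, where $D=2^{r^{O(1)}}$ (Basu et al., 2006, Chapter 14).

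Let $z$ be the free variable, and let $P(z,t)$ be the squarefree part of $z$ times the product of these polynomials. Its resultant $R(t)=\operatorname{Res}_z(P,P_z)$ is a nonzero integer polynomial. After enlarging $D$, the same bounds hold for $P$ and $R$.

For $0<\delta<1$, the set of $t$ with $|R(t)|<\delta^{rD}$ has measure at most $2rD\delta$. To see this, induct on the number of variables: bound the leading coefficient in the last variable, and keep that variable at distance $\delta$ from the at most $D$ roots. There are at most $2^{2rB}$ formulas up to renaming. With $\delta=2^{-4rB}/D$, the union of all these open sets, over all $r$ and $B$, has measure less than $1/2$.

Choose $t$ outside this union. The measure of the union within any dyadic box is computable, by the tail estimate just given. Repeated bisection, always keeping a box that is not filled in measure, therefore gives a computable choice. If $t$ satisfied a nontrivial polynomial equation, the polynomial $P$ of that equation would vanish at $(z,t)$ for all $z$. This would give $R(t)=0$, so $t$ is algebraically independent.

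The points of $\partial A\cup\{0\}$ are roots of $P(\cdot,t)$, and $|R(t)|\ge2^{-D^{O(1)}B}$. Up to sign, $R$ is the leading coefficient times the discriminant, so the leading coefficient has a lower bound of the same form. Cauchy's bound then bounds all complex roots. The identity $R=UP+VP_z$ bounds $|P_z|$ from below at each root, and hence also the distances between roots. Choose $C_0$ so that every factor $D^{O(1)}$ here is at most $B$. ∎

We record further bounds from this proof, increasing $C_0$ if necessary. The polynomial $P$ has total degree at most $B$, and the absolute values of its coefficients sum to at most $2^{B^2}$. At each real root $a$ we have $|P_z(a,t)|\ge2^{-B^2}$. Within distance $1$ of $(a,t)$, the first and second partial derivatives of $P$ are at most $2^{B^2}$ in absolute value.

### 4.2. Rounding That Preserves Linear Relations

**Lemma 2 (Linear rounding).** For $r,B$ as in Lemma 1, there is a $\mathbb Q$-linear map $\pi$ from the span of the $(r,B)$-simple numbers to $\mathbb Q$ such that $\pi(1)=1$ and, for every $(r,B)$-simple $a$,
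$$|\pi(a)-a|\le2^{-B^3},\qquad\operatorname{size}\pi(a)\le B^5.$$

*Proof.* *Removing the parameters.* Each simple number $a$ is a simple root of a polynomial $P_a(\cdot,t)$ as above. By the implicit function theorem, it extends to an analytic algebraic function $a(t')$ on the box $\|t'-t\|_\infty<2^{-5B^2}$, with Lipschitz constant at most $2^{3B^2}$.

A rational linear combination of these functions that vanishes at $t$ vanishes identically. Otherwise its minimal equation over $\mathbb Z[t']$ would have a nonzero constant term, and that term would vanish at $t$.

Choose $t^*$ within $2^{-2B^3}$ of $t$, with coordinates in $2^{-2B^3}\mathbb Z\cap[0,1]$. Then $a\mapsto a^*=a(t^*)$ extends to a $\mathbb Q$-linear map that fixes $1$, and $|a^*-a|\le2^{-B^3-1}$. The number $a^*$ is a root of the nonzero integer polynomial $2^{2B^4}P_a(z,t^*)$. Let $e_a$ be its leading coefficient. Then $\beta_a=e_aa^*$ is an algebraic integer, and $e_a$ and all conjugates of $\beta_a$ have absolute value at most $2^{3B^4}$.

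*Rounding in the dual lattice.* Let $\Lambda$ be the additive group generated by $1$ and the $\beta_a$. Its rank $\rho$ is at most $2^{B^2}$. Make it a Euclidean lattice by letting $\|\beta\|^2$ be the average of $|\sigma\beta|^2$ over the complex embeddings $\sigma$ of a number field containing $\Lambda$. A nonzero algebraic integer has field norm at least $1$ in absolute value. By the inequality of arithmetic and geometric means, every nonzero vector of $\Lambda$ therefore has length at least $1$.

By Banaszczyk's (1993) transference theorem, the shortest nonzero length in a lattice of rank $\rho$, multiplied by the covering radius of the dual lattice, is at most $\rho$. Apply this to the real linear functional extending $\beta\mapsto Q\beta$, where $Q=2^{5B^4}$. We obtain an additive map $\lambda:\Lambda\to\mathbb Z$ with
$$|\lambda(\beta)-Q\beta|\le\rho\|\beta\|\qquad(\beta\in\Lambda).$$
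Extend $\lambda$ linearly over $\mathbb Q$, and put
$$\pi(a)=\frac{\lambda(a^*)}{\lambda(1)}=\frac{\lambda(\beta_a)}{e_a\lambda(1)}.$$
This map is linear and fixes $1$. Moreover,
$$|\pi(a)-a^*|\le\frac{\rho(\|\beta_a\|+|\beta_a|)}{Q-\rho}\le2^{-B^4},$$
and $\operatorname{size}\pi(a)\le9B^4\le B^5$. ∎

### 4.3. The Stages

**Definition 3.** An *admissible expression* in $\mathbf x=(x_1,\dots,x_p)$ and $\mathbf y=(y_1,\dots,y_m)$ is of one of two kinds:

- a *differential expression*, which is an integer polynomial in the $y_i$ and the $h^{(j)}(y_i)$ with $j\ge1$;
- a *linear expression* $c_0+\sum b_ix_i+\sum c_ih(y_i)$ with integer coefficients.

A *system* $F$ is a list of $m$ admissible expressions. A solution of $F=0$ is *regular* if $J_F=\det(\partial F/\partial\mathbf y)$ is nonzero there.

The $\mathbf y$-derivatives of admissible expressions are differential expressions. In particular, so is $J_F$.

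*Schedule.* List all systems as $F_0,F_1,\dots$, padding with empty systems so that $F_j$ has at most $j$ symbols. Coefficients, exponents, variable indices, and derivative orders are written in unary. Stage $n$ treats $F_{v(n)}$, where $2^{v(n)}$ is the largest power of $2$ dividing $n$. Every system thus recurs periodically, while $\sum_{i\le n}v(i)\le n$.

We start at $n=4$ and put
$$r_{n+1}=2^{v(n)+2}r_n,\qquad B_{n+1}=B_n^{\,c},\qquad c=16^{C_0}.$$
Then $4^{n-3}r_4\le r_{n+1}\le8^nr_4$. Choose $r_4$ so large that the overhead of $n^{O(1)}$ symbols in each stage below is at most $r_n$. Then choose $B_4$ so large that $2^{-B_4^3}\le\min(\eta,1/2)$ and
$$B_n\ge2^{(nr_{n+1})^{C_0}}\qquad(n\ge4).\tag{1}$$
Long systems are scheduled rarely enough that one exponent $c$ serves for all stages. This is the source of the polynomial bound.

*Invariant.* We construct finite sets of *nodes* $W_n\subset[-1,2]$ and $C^n$ functions $h_n$ on $[-1,2]$. A *piece* is a closed interval between consecutive nodes. We maintain three conditions.

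- There are at most $2^{B_n}$ nodes, and the value of $h_n$ at each is rational of size at most $B_n$.
- On each piece, $h_n$ is a polynomial of degree at most $3n+2$.
- The endpoints and coefficients of each piece form one $(r_n,B_n)$-simple tuple, described using only parameters already introduced.

Initially $W_4=\{-1,0,1,2\}$ and $h_4(u)=u$. Given $h_n$, write $B=B_n$ and $F=F_{v(n)}$.

**Step 1 (Nodes).** For every $\mathbf x\in(\mathbb Q\cap I)^p$ of size at most $B$, take all regular solutions $\mathbf y\in(-1,2)^m$ of $F=0$, with $h_n$ in place of $h$. Let $W_{n+1}$ consist of their coordinates, the old nodes, and the multiples of $2^{-B^4}$ in $[-1,2]$.

Fix $\mathbf x$ and the pieces containing the $y_i$. The possible values of one coordinate then form a finite set defined by an $(r_{n+1},B)$-formula. By Lemma 1, these values are $2^{-B^2}$ apart, so each is isolated by rational bounds of size $O(B^2)$. Counting the choices gives $|W_{n+1}|\le2^{B^4+3}$.

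Two nodes, together with the values and derivatives of $h_n$ at them, can be described by at most $2(v(n)+1)$ old piece descriptions and $n^{O(1)}$ further symbols. In particular, their difference and their $h_n$-values are $(r_{n+1},B^5)$-simple. Lemma 1 shows that the length $\ell$ of each new piece satisfies
$$2^{-B^{10}}\le\ell\le2^{-B^4}.\tag{2}$$

**Step 2 (Rounding).** Take $\pi$ from Lemma 2 for $(r_{n+1},B^5)$. At each $w\in W_{n+1}$ prescribe
$$h_{n+1}(w)=\pi(h_n(w)),\qquad h_{n+1}^{(j)}(w)=h_n^{(j)}(w)\quad(1\le j\le n),$$
and let $h_{n+1}^{(n+1)}(w)$ be a previously unused parameter. The values move by at most $2^{-B^{15}}$ and become rationals of size at most $B^{25}$. Values that were already rational do not move.

**Step 3 (Interpolation).** On each new piece $[a,b]$, let $h_{n+1}$ be the Hermite polynomial of degree at most $2n+3$ with the prescribed data, plus
$$\bigl((u-a)(b-u)\bigr)^{n+2}\sum_{j=0}^{n+1}t_{i_j}u^j.\tag{3}$$
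The $t_{i_j}$ are previously unused parameters, chosen separately for each piece.

Parameters are taken in order, so their indices stay below $2^{B^5}$. The description of a new piece has at most $(2v(n)+3)r_n\le r_{n+1}$ symbols. Since $c\ge25$, the invariant is preserved.

**Lemma 3 (Convergence).** The functions $h_n$ converge to a $C^\infty$ function $h$, and $\|h-h_n\|_{C^n}\le2^{-B_n^3}$.

*Proof.* On a new piece of length $\ell$, put $g(z)=(h_{n+1}-h_n)(a+\ell z)$. This polynomial has degree at most $3n+5$. It is determined by its derivatives of orders $0,\dots,n+1$ at $0$ and $1$, together with its coefficients of degree at least $2n+4$.

Each of these data is at most $2^{2B^2}\ell^{n+1}$ in absolute value. For the two values, this follows from Step 2 and (2). The derivatives of orders $1,\dots,n$ vanish. For the remaining data, use (3) and the bound $2^{B^2}$ that Lemma 1 gives for the coefficients of $h_n$.

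The data depend on the coefficients of $g$ through an invertible integer matrix of order $O(n)$, with entries of absolute value $2^{O(n\log n)}$. Hence all derivatives of $g$ on $[0,1]$ are bounded by $2^{3B^2}\ell^{n+1}$. Rescaling gives
$$\|h_{n+1}-h_n\|_{C^n}\le2^{3B^2-B^4}\le2^{-B^3-1}.$$
Summing over the later stages proves the lemma. ∎

In particular, $h(0)=0$, $h(1)=1$, $1/2\le h'\le2$, and $|h(u)-u|\le\eta$.

### 4.4. Properties of the Limit

A smooth function is *strongly transcendental* on an open interval if, for any distinct points $u_1,\dots,u_m$ of that interval, there is a constant $C$ such that, for all $k$,
$$\operatorname{trdeg}\mathbb Q\bigl(u_i,h^{(j)}(u_i):i\le m,\ 0\le j\le k\bigr)\ge m(k+2)-C.$$

**Lemma 4 (Transcendence).** The function $h$ is strongly transcendental on $(-1,2)$.

*Proof.* Suppose that $u_1,\dots,u_e$ never become nodes and that the other points lie in $W_{n_1}$, where $n_1\ge5$. Fix $k\ge n_1$. The derivatives of orders $n_1,\dots,k$ at the other points are distinct parameters. They form a set $T$ of cardinality $(m-e)(k-n_1+1)$. It therefore suffices to show that
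$$\bigl(h^{(j)}(u_i):i\le e,\ 1\le j\le k\bigr)\tag{4}$$
has transcendence degree at least $ek-e$ over $\mathbb Q(T)$.

*The bound for the splines.* Choose $n_0\ge k$ so that $u_1,\dots,u_e$ lie in different pieces of $h_{n_0}$. Choose closed rational intervals $K_i\ni u_i$ in the interiors of those pieces. Let $n\ge n_0$, and take any points $w_i\in K_i$.

Let $\nu_i\in[n_0,n]$ be the last index for which $w_i\notin W_{\nu_i}$. By Step 2, the functions $h_n$ and $h_{\nu_i}$ have the same derivatives of orders $1,\dots,k$ at $w_i$. Let $T_i$ consist of the first $k+1$ parameters in (3) for the piece of $h_{\nu_i}$ containing $w_i$. The sets $T,T_1,\dots,T_e$ are disjoint.

Let $E$ be the field generated by all parameters outside $\bigcup T_i$, the points $w_i$, and the numbers $z_{ij}=h_{\nu_i}^{(j)}(w_i)$ for $0\le j\le k$. We show by induction on $\nu_i$ that $T_i$ is algebraic over $E$. The endpoints and the Hermite polynomial of its piece are algebraic over parameters introduced before the corresponding Step 3. They are therefore algebraic over $E$. The first factor in (3) is nonzero at $w_i$, so the $z_{ij}$ determine $T_i$ through an invertible linear system.

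It follows that the $w_i$ and $z_{ij}$ have transcendence degree at least $e(k+1)$ over $\mathbb Q(T)$. Discarding the $2e$ numbers $w_i$ and $z_{i0}$ leaves transcendence degree at least $ek-e$.

*Passing to the limit.* Suppose that (4) has smaller transcendence degree. Take generators of its ideal of relations over $\mathbb Q(T)$, clear denominators, and let $P$ be the sum of their squares. No real zero of $P$ has larger transcendence degree over $\mathbb Q(T)$ than (4). Hence $P\bigl((h_n^{(j)}(w_i))_{i,j}\bigr)$ is positive on $\prod K_i$ for every $n\ge n_0$.

Restrict the $w_i$ further to pieces on which the minimum is attained. For large $n$, the set of values is then defined by an $(nr_{n+1},B_n)$-formula. By (1) and Lemma 1, the minimum is at least $2^{-B_n^2}$. By Lemma 3, however, the value at $(u_1,\dots,u_e)$ is $O(2^{-B_n^3})$. This is a contradiction. ∎

**Lemma 5 (Well-conditioned solutions).** For every system $F$ and every $d\ge1$ there is a constant $C$ with the following property. Let $S\ge2$, and let $\mathbf x\in(\mathbb Q\cap I)^p$ have size at most $S$. Suppose that $\mathbf y\in I^m$ solves $F=0$ for $h$, with $|J_F(\mathbf y)|\ge2^{-S^d}$. Then the $y_i$ are nodes, and $h(\mathbf y)$ is rational of size at most $S^C$.

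*Proof.* Let $n$ be the first stage, beyond a threshold depending only on $F$, that treats $F$ and has $B_n\ge S^d$. Since $F$ recurs periodically, $B_{n+1}\le S^C$ for a suitable $C$.

Write $B=B_n$, and let $\Phi$ and $\Phi_n$ be the maps $F(\mathbf x,\cdot)$ for $h$ and $h_n$. The inverse of $D\Phi(\mathbf y)$ has norm $O(2^B)$. On the ball of radius $2^{-2B}$ about $\mathbf y$, both $D\Phi$ and $D\Phi_n$ differ from $D\Phi(\mathbf y)$ by $O(2^{-2B})$. For a sufficiently large threshold, both maps are therefore injective and nonsingular on this ball. Since $\Phi_n(\mathbf y)=O(2^{-B^3})$, the contraction principle gives a zero $\mathbf y'$ of $\Phi_n$ in the ball.

Step 1 makes the coordinates of $\mathbf y'$ nodes. Their derivatives of orders $1,\dots,n$ never change afterwards, so the differential equations of $F$ remain true. Their values become $\pi(h_n(y_i'))$ and then stay fixed. Because $\pi$ is linear and fixes $\mathbb Q$, the linear equations remain true as well. Thus $\Phi(\mathbf y')=0$, and injectivity gives $\mathbf y'=\mathbf y$. The invariant now bounds the size of $h(\mathbf y)$ by $B_{n+1}$. ∎

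## 5. Application and Scope

### 5.1. The Rate-Corrected Criterion

Take four seconds as the unit of time. The limit in Section 2.1 then becomes $g(d)=0.23\sqrt d$ for $d\in I$. Its transported version $g^h$ approaches $g$ uniformly as $\eta\to0$, and it is definable in $\mathrm{QEL}[\mathcal R_h]$.

With $g^h$ in place of $g$, the overdue period is an interval ensemble. The criterion can also be combined with displacement, windows, and nested quantifiers. For each fixed formula, all resulting endpoints remain exact rationals of polynomial size. The approximation is made once, in the choice of $h$, and evaluation needs no numerical tolerance.

### 5.2. Scope and Assumptions

The new relations have bounded arguments, although the timeline and the quantifiers are unbounded. They approximate the intended semialgebraic relations, as Section 2.1 shows they must.

Polynomial data complexity holds when an evaluation of a fixed definable function counts as one operation. These functions are computable, but we do not prove that they are computable in polynomial time. Computability is established for each fixed formula, and we do not claim one decision procedure for all formulas. The exponents depend on the formula and are far too large for implementation.

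## 6. Conclusion

Whether exact rational evidence permits nonlinear timing relations depends on the length allowed for that evidence. With linear length, no extension by numerical relations expresses more than QEL. With polynomial length, a single extension contains a slightly rescaled copy of every $\mathbb Q$-semialgebraic relation on the unit interval.

Two questions remain. One is whether growth $S^{1+o(1)}$ is possible in a nonlinear o-minimal expansion of $(\mathbb Q,<,+)$. The other is whether all definable functions of such an expansion can be computable in polynomial time.

## Appendix A. Background and Proofs

### A.1. Results Used

We use cell decomposition, uniform finiteness, definable choice, and generic differentiability in their standard forms (van den Dries, 1998), together with the following results.

**F1 (O-minimality).** If $h$ is strongly transcendental on $(-1,2)$, then the expansion $\mathbb R_h$ of the real field by $h|_{[-1/2,3/2]}$ is o-minimal and polynomially bounded (Le Gal, 2010, through Rolin et al., 2003). Le Gal considers functions on $\mathbb R$ restricted to $[0,1]$. Composition with a smooth $\mathbb Q$-semialgebraic diffeomorphism gives the present form, since it preserves the transcendence degrees involved.

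**F2 (Uniform bounds).** In a polynomially bounded o-minimal expansion of the real field, the following hold (C. Miller, 1994, 1995).

- (a) For a definable family of positive functions $f_a$ on intervals $(0,\epsilon_a)$, there is one integer $\kappa$ such that each member satisfies $f_a(s)\ge s^\kappa$ for all sufficiently small $s$.
- (b) For a definable family of smooth functions, there is one integer $\nu$ such that a member whose derivatives of order at most $\nu$ vanish at a point vanishes near that point.

**F3 (Model completeness).** Take functions on cubes $I^p$ that extend smoothly and definably to neighborhoods in one such structure. The real ordered field, expanded by these functions and their partial derivatives (set to zero outside the cubes), is model complete without further constants. The analytic case is due to Gabrielov (1996). We use the quasianalytic version of Rolin et al. (2003), in the form without constants given by D. J. Miller (2010, Theorem 0.3). The smooth definable functions form a quasianalytic class by F2(b).

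**F4 (Passage to the reals).** An o-minimal expansion of $(\mathbb Q,<,+)$ is an elementary substructure of an o-minimal expansion of $(\mathbb R,<,+)$ (Laskowski and Steinhorn, 1995). The latter remains o-minimal when multiplication is added (Peterzil et al., 2000).

**F5 (Rational points).** Let $X$ be definable in an o-minimal expansion of the real field, and suppose that it contains no infinite connected semialgebraic set. For every $\epsilon>0$, it has $O(T^\epsilon)$ rational points with numerators and denominators bounded by $T$ (Pila and Wilkie, 2006).

**F6 (Hilbert irreducibility).** Let $P\in\mathbb Q[x,y]$ be irreducible and of positive degree in $y$. The rationals $a$ for which $P(a,y)$ is irreducible of the same degree are dense in $\mathbb R$ (Lang, 1983, Chapter 9).

### A.2. Proof of Theorem 1

Let $h$ be the function of Section 4. By Lemma 4 and F1, the structure $\mathbb R_h$ is o-minimal and polynomially bounded. Define the transported mean
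$$\mu(u,v)=h^{-1}\!\left(\frac{h(u)+h(v)}2\right),\qquad u,v\in I.$$
Let $\mathfrak N$ be the real ordered field expanded by $h'|_I$, by $\mu$, and by their derivatives. The function $h$ itself is not included, because rounding preserves only linear relations among its values. Definability in $\mathfrak N$ will mean definability without parameters.

Every equation $c_0+\sum c_ih(u_i)=0$, with integer coefficients and $u_i\in I$, is definable in $\mathfrak N$. Indeed, move the negative terms to the other side, write $1$ as $h(1)$, and pad both sides with $h(0)$ to a common length that is a power of two. The equation then says that two iterated means agree.

A *condition* $\Gamma(\mathbf x,\mathbf y)$ is a finite conjunction of equations $G=0$ with $G$ admissible and inequalities $P>0$ with $P$ differential. Write $\Gamma_{\mathbf x}$ for its set of solutions in $I^m$. The next lemma is a uniform version of the regular-solution argument of Wilkie (1996).

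**Lemma 6 (Regular witnesses).** For every condition $\Gamma$ there are finitely many systems such that, for every $\mathbf x$ with $\Gamma_{\mathbf x}\ne\emptyset$, some point of $\Gamma_{\mathbf x}$ is a regular solution of one of them.

*Proof.* Splitting into cases, assume that $\Gamma$ contains, for each $i$, one of $y_i=0$, $y_i=1$, and $y_i(1-y_i)>0$.

We use downward induction on $k\le m$. Assume that $\Gamma$ contains equations $G_1=\dots=G_k=0$ and the inequality $\Delta^2>0$, where $\Delta$ is a $k\times k$ minor of their Jacobian. For $k=m$ there is nothing to prove. The case $k=0$, with $\Delta=1$, is the lemma.

Let $k<m$. Near $I^m$, these equations and $\Delta\ne0$ define a manifold $M_{\mathbf x}$ of dimension $m-k$. Cramer's rule gives vector fields $D_1,\dots,D_{m-k}$ that span its tangent spaces and have differential expressions as coefficients.

Let $w$ be the product of the expressions in the inequalities of $\Gamma$. For $\epsilon>0$, the set $\{\mathbf y\in\Gamma_{\mathbf x}:w\ge\epsilon\}$ is compact. We can therefore choose $\mathbf y\in\Gamma_{\mathbf x}$ that maximizes $(w,y_1,\dots,y_m)$ lexicographically.

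Consider the equations of $\Gamma$ and the expressions $D_jw$ and $D_jy_i$. We claim that one of these, say $G$, vanishes at $\mathbf y$ but on no neighborhood of $\mathbf y$ in $M_{\mathbf x}$. Otherwise $\Gamma_{\mathbf x}$ contains such a neighborhood. Then $\mathbf y$ is a critical point of $w$, so all $D_jw$ vanish nearby and $w$ is locally constant. The same reasoning applies in turn to $y_1,\dots,y_m$, contradicting $\dim M_{\mathbf x}>0$.

Apply F2(b) in local coordinates on $M_{\mathbf x}$. It bounds the order of vanishing of $G$ by some $\nu$ independent of $\mathbf x$. Thus there is an expression $G'=D_{j_1}\cdots D_{j_s}G$, with $0\le s<\nu$, such that $G'(\mathbf y)=0$ and some $D_jG'(\mathbf y)\ne0$. The Jacobian of $G_1,\dots,G_k,G'$ has a nonzero maximal minor $\Delta'$ at $\mathbf y$. Only finitely many conditions $\Gamma\wedge G'=0\wedge\Delta'^2>0$ arise in this way, and the induction hypothesis applies to each. ∎

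**Lemma 7 (Polynomial size).** Let $f:I^p\to I$ be definable in $\mathfrak N$. Then $f^h$ maps rational points of size at most $S$ to rationals of size at most $S^C$, for a constant $C$. Its restriction to rational points is computable.

*Proof.* *Reduction to systems.* By F3, the graph of $f$ is existentially definable. Unnest the terms of its definition, and distinguish whether the function arguments lie in $I$. Represent each other real variable as $(u-u')/u''$, with $u,u',u''\in I$ and $u''>0$.

Replace $w=\mu(u,v)$ by $2h(w)=h(u)+h(v)$. By implicit differentiation, each derivative of $\mu$ is a rational multiple of a differential expression in $u,v,w$, divided by a power of $h'(w)$. Clear the positive denominators. Finally, treat the arguments $u_i$ of $f$ as unknowns and add the equations $h(u_i)=x_i$.

This gives finitely many conditions $\Gamma(\mathbf x,\mathbf y)$. For every $\mathbf x\in I^p$ at least one is solvable, and every solution satisfies $h(y_1)=f^h(\mathbf x)$. Apply Lemma 6 to each of them.

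For $\mathbf u\in I^p$, consider all regular solutions of the resulting systems that lie in the corresponding sets $\Gamma_{h(\mathbf u)}$. There is at least one, and by o-minimality there are finitely many. Let $\lambda(\mathbf u)$ be the largest value of $\min(1,|J_F|)$ among them. The function $\lambda$ is positive and definable in $\mathfrak N$. By Lemma 5, it suffices to find $d$ such that
$$\lambda(h^{-1}(\mathbf x))\ge2^{-S^d}\tag{5}$$
for every rational $\mathbf x$ of size at most $S$.

*Induction on $p$.* For $p=0$, the function $\lambda$ is a positive constant, so (5) holds. For $p>0$, write $\mathbf u=(\mathbf u',s)$. There are finitely many definable functions $a_i:I^{p-1}\to I$, including the constants $0$ and $1$, such that $\lambda(\mathbf u',\cdot)$ is continuous away from the points $a_i(\mathbf u')$. Put $\delta(\mathbf u)=\min_i|s-a_i(\mathbf u')|$. By F2(a), there is an integer $\kappa$ for which the definable function
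$$b(\mathbf u')=\min\Bigl\{\min_i\lambda(\mathbf u',a_i(\mathbf u')),\ \inf_{s:\,\delta(\mathbf u',s)>0}\frac{\lambda(\mathbf u',s)}{\delta(\mathbf u',s)^\kappa}\Bigr\}$$
takes its values in $(0,1]$.

Let $\mathbf u=h^{-1}(\mathbf x)$. By the induction hypothesis, the numbers $h(a_i(\mathbf u'))$ and $h(b(\mathbf u'))$ are rationals of size at most $S^{C'}$. Since $h(0)=0$ and $h'\le2$, we have $b(\mathbf u')\ge2^{-S^{C'}-1}$. Likewise, $\delta(\mathbf u)$ is either zero or at least $2^{-S-S^{C'}-1}$. In both cases (5) follows.

*Computability.* Since $t$ is computable and algebraically independent, the real closure of $\mathbb Q(t)$ is a computable ordered field. Each stage of Section 4.3 is effective in this field; the dual lattice vector in Lemma 2 can be found by search. For tuples of nodes, a condition can be tested at any sufficiently late stage, because the relevant values and derivatives are then fixed. Given $\mathbf x$, search for a tuple of nodes that satisfies one of the conditions $\Gamma$, and return $h(y_1)$. Lemma 5 and (5) guarantee termination. ∎

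*From the interval to the line.* Let $\mathcal R^*$ consist of the real sets $h(X)$, where $X\subseteq I^p$ is definable in $\mathfrak N$. This family is closed under Boolean operations and projections, and it contains the order and the rational linear equations on $I$. The structure $\mathfrak M=(\mathbb R,<,+,1,\mathcal R^*)$ is definable in $\mathbb R_h$, so it is o-minimal.

Write each real number as $\lfloor x\rfloor+\{x\}$. Every formula of $\mathfrak M$ is equivalent to a finite disjunction of formulas
$$\alpha(\lfloor\mathbf x\rfloor)\wedge\beta(\{\mathbf x\}),\tag{6}$$
where $\alpha$ is a Presburger formula and $\beta\in\mathcal R^*$. For unnested atoms, this follows by distinguishing the possible carries. Boolean operations preserve the form. So does existential quantification, because integer and fractional parts vary independently.

Let $f:\mathbb R^p\to\mathbb R$ be definable in $\mathfrak M$ without parameters, and let $\mathbf x$ be rational. Choose a disjunct (6) of its graph that holds at $(\mathbf x,f(\mathbf x))$. Since $f$ is a function, $\alpha$ determines $\lfloor f(\mathbf x)\rfloor$ uniquely, and $\beta$ determines $\{f(\mathbf x)\}$ uniquely in $[0,1)$. Presburger-definable functions are piecewise affine, so the integer part has linear size. By Lemma 7, the fractional part is rational of polynomial size.

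Lemma 7, applied to characteristic functions, also shows that each $\beta$ is decidable on rational tuples. The graph of $f$ is therefore decidable on rational tuples, and $f(\mathbf x)$ can be found by search.

Thus $\mathbb Q$ is closed under the functions definable without parameters in $\mathfrak M$. By definable choice and the Tarski–Vaught test, it is an elementary substructure, and it is therefore o-minimal. Every rational is definable without parameters, and $\mathbb Q_{\mathcal R_h}$ is a reduct of this substructure. This proves parts 1 and 2.

The first assertion of part 3 is a case of Lemma 7. If $\otimes$ were semilinear on rational points, its smooth extension to $I^2$ would be piecewise affine, and hence affine. This is impossible, because $x\otimes0=0\otimes y=0$ and $1\otimes1=1$. ∎

### A.3. Proof of Theorem 2

By F4, each definable function extends to a real function definable in an o-minimal expansion of the real field. We use the same letter for the extension.

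*One variable.* Let $f$ be definable, and let $K$ be an open interval in its domain. The hypothesis on size gives $\gamma>0$ such that the graph over $K$ has at least $T^\gamma$ rational points of height at most $T$, for all large $T$. By F5, the graph contains a semialgebraic arc.

Rational points are dense in this arc, so some nonzero polynomial with rational coefficients vanishes on it. After shrinking the arc, we may take this polynomial $P(x,y)$ to be irreducible. For every rational $a$ below the arc, $P(a,y)$ has the rational root $f(a)$. By F6, $\deg_yP=1$.

If $f$ is not constant there, it has a definable local inverse, which also maps rationals to rationals. The same argument gives $\deg_xP=1$. Hence, on some subinterval of $K$, the function $f$ is a rational function of degree at most one.

Apply this conclusion to $f(x)+x$ within that subinterval. If $f$ had a finite pole, then $f(x)+x$ would have degree two. Therefore every interval in the domain of $f$ contains a subinterval on which $f$ is affine.

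*Several variables.* Let $f$ be definable on an open cell. It is $C^2$ on a dense open subset. By the preceding result and continuity, its second derivative along every rational line vanishes in that subset. Its Hessian therefore vanishes there.

The set of points near which $f$ is affine is thus dense and open. It is also definable in $\mathbb Q_{\mathcal R}$, through continuity and the midpoint equation on a box. Take a cell decomposition compatible with this set. The real extension of each open cell is connected, so $f$ is affine on it. The coefficients are rational because $f$ preserves rational points.

Every other cell projects homeomorphically onto an open cell of smaller dimension. By induction on dimension, every definable function is therefore affine on each of finitely many definable pieces of its domain.

Finally, a cell in $\mathbb Q^{p+1}$ is a graph, or a band bounded by graphs, over a cell in $\mathbb Q^p$. Induction on $p$ shows that all cells, and hence all definable sets, are semilinear. ∎
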